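# Model Selection in Density Estimation Beyond Kullback–Leibler Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

Given a sample and $M$ candidate densities, a learner wants to do nearly as well as the best candidate. This is known to be possible in total variation, Hellinger and Kullback–Leibler (KL) loss. We settle the question for Rényi losses of order $\lambda>1$, which include $\chi^2$ and measure how well an estimate covers the truth. When the candidates are judged in order $\mu$, an oracle inequality exists if and only if
$$\lambda\le 2-1/\mu .$$
Outside this range it fails with two candidates, for any leading constant and any sample size. Inside it holds with leading constant one. The optimal remainder is then of order $M^\gamma/n$, where $1/\gamma=1/(\lambda-1)-1/(\mu-1)$.

We also determine when one can adapt to the smoothness of a Hölder density. Adaptation is free for $\lambda<2$, costs at most a logarithm at $\lambda=2$, and is impossible for $\lambda>2$. The lower bounds build on a hardness construction from batch policy optimization.

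## 1 Introduction

Choosing among models is a basic task in density estimation, and for the usual losses it is well understood. With $M$ candidates and $n$ observations, one can match the KL divergence of the best candidate up to $(\log M)/n$, without assumptions on the true density [Yan00, Cat04]. Similar guarantees hold in Hellinger distance and total variation [Bir06, Yat85]. They are a standard route to estimators that adapt to unknown smoothness.

Many uses of a learned density need a stronger loss. If $\hat p$ serves as a proposal for importance sampling from $p$, the weights have variance $\chi^2(p\|\hat p)$. Generalization bounds under distribution shift likewise depend on Rényi divergences of order above one [MMR09, CMM10]. These losses charge polynomially for any region that $\hat p$ fails to cover. To our knowledge, it has remained open whether they admit any oracle inequality for arbitrary candidates, and whether they permit adaptation to smoothness.

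We approach the question through an idea of Lee, Tucker, Nachum and Dai [LTND22]. They show that model selection can fail in batch policy optimization once coverage joins approximation error and complexity as a source of error. Their two instances differ only where data are scarce. A confident model is correct in one, and a cautious model does well in the other. An oracle can switch between the models, but a learner cannot.

The same conflict arises in density estimation. Here its strength varies continuously with the order of the loss, so we can locate the exact point at which model selection breaks down.

### 1.1 Contributions

**Hardness.** No oracle inequality holds when $\lambda>2-1/\mu$ (Theorem 2). This includes every case with $\lambda=\mu>1$. For $\lambda>2$, an estimator with any polynomial rate on one Hölder ball has diverging risk on another (Theorem 3).

**Optimal oracle inequalities.** For $1<\lambda\le2-1/\mu$ we obtain leading constant one (Theorems 4 and 5). We also characterize, up to constants, the complexity penalties that can be assigned to the candidates (Theorem 6). The condition is a polynomial analogue of Kraft's inequality.

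**Adaptation.** The minimax risk over $\beta$-Hölder densities on $[0,1]^d$ is of order $n^{-\beta/(\beta+d)}$ for every $\beta>0$ and every finite $\lambda>1$ (Theorem 1). One estimator attains it for all $\beta$ and all $\lambda<2$, and within a logarithm at $\lambda=2$ (Theorem 7).

### 1.2 Related Work

**Aggregation and selection.** The KL remainder $(\log M)/n$ is optimal [Lec06]. Hellinger and total variation losses are treated in [Bir06, BBS17, Yat85, BKM19]. Description-length bounds control Rényi divergences of order *below* one by a KL approximation error [BC91, Zha06]. None of these results controls an order above one.

**Small densities.** On a finite alphabet, the add-one estimator is asymptotically minimax in $\chi^2$ [KOPS15]. For smooth densities that may vanish, slower Hellinger rates go back to [Bir86]. Pointwise adaptation in low-density regions is studied in [PR16].

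**Techniques.** Algorithm 2 is Cover's universal portfolio [Cov91]. Its analysis extends the classical leave-one-out bound for Laplace's rule, and gives a finite-sample form of the first-order condition for log-optimal mixtures [BC80, Li99]. Algorithm 3 uses the polynomial potential of [AB09]; see also [RFWM15]. Inequality (3) is the Hölder step behind weak triangle inequalities for Rényi divergence [Mir17]. Our lower bounds combine the switching idea of [LTND22] with standard birthday and missing-mass arguments.

## 2 Preliminaries

**Notation.** Capital letters $P,Q,\hat P$ denote the measures with densities $p,q,\hat p$, and $E_p$ is integration against $p$. The symbol $\mathbb E$ averages over the sample and any internal randomness. For nonnegative functions, $H^2(f,g)=\int(\sqrt f-\sqrt g)^2$, which is jointly convex. Constants in $\lesssim$ and $\asymp$ may depend on $\lambda,\mu,\beta,L,d$, but not on $n$ or $M$.

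### 2.1 Rényi Loss

For $\lambda\in(1,\infty]$, let
$$D_\lambda(p\|q)=\log\|p/q\|_{L^{\lambda-1}(P)} .$$
For finite $\lambda$ this equals $\frac1{\lambda-1}\log\int p^\lambda q^{1-\lambda}$. It is nondecreasing in $\lambda$, satisfies data processing, and obeys $H^2\le \mathrm{KL}\le D_\lambda$ [vEH14]. Also $D_2=\log(1+\chi^2)$.

The learner observes $X_1,\dots,X_n$ drawn independently from $p$ and may output any density $\hat p$. Its risk is $R_\lambda(\hat p,p)=\mathbb E\,D_\lambda(p\|\hat p)$. The loss order $\lambda$ is always finite.

### 2.2 Smooth Densities

Let $r=\lceil\beta\rceil-1$. The ball $\mathcal H(\beta,L)$ consists of densities on $[0,1]^d$ whose partial derivatives of orders $0,\dots,r$ are bounded by $L$, and whose derivatives of order $r$ are $(\beta-r)$-Hölder with constant $L$.

These densities may vanish. With a known positive lower bound, all our losses would reduce to squared $L^2$ loss. The lower bounds assume $L\ge L_0(\beta,d)$ for a sufficiently large constant $L_0$.

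## 3 Model Selection under Rényi Loss

### 3.1 Risk for a Single Model Class

We first check that high orders cause no loss in rate when the model is known. Maximum likelihood may put too little mass where it has seen no data. We therefore replace it by the centroid of a confidence set.

> **Algorithm 1: Pessimistic Polynomial Learner** (degree $r$, resolution $J$, radius $\tau$)
>
> 1. Draw $N\sim\mathrm{Poisson}(n/2)$. If $N>n$, return the uniform density. Otherwise keep the first $N$ observations.
> 2. Split $[0,1]^d$ into $J^d$ equal cubes. For each cube $I$, let $\mathcal G_I$ be the cone of polynomials of degree at most $r$ that are nonnegative on $I$.
> 3. Let $\hat v_I$ maximize $\sum_{X_i\in I}\log v(X_i)-\int_Iv$ over $\mathcal G_I$.
> 4. Let $\bar v_I$ be the centroid of $\{v\in\mathcal G_I:H^2(v,\hat v_I)\le\tau\}$, with $H^2$ computed on $I$.
> 5. Return the density proportional to $\sum_I\bar v_I\mathbf 1_I$.

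**Theorem 1.** *Let $\lambda>1$ and $\beta>0$. With $r=\lceil\beta\rceil-1$, $J\asymp n^{1/(\beta+d)}$ and $\tau=1$, Algorithm 1 satisfies*
$$\sup_{p\in\mathcal H(\beta,L)}R_\lambda(\hat p,p)\lesssim n^{-\beta/(\beta+d)} .$$
*For $L\ge L_0$ this rate is minimax optimal.*

The proof, in Appendix B, shows that whenever $N\le n$,
$$D_\lambda(p\|\hat p)\lesssim\sum_I\underbrace{V_I^{\lambda-1}}_{\text{coverage}}\Big(\underbrace{J^{-\beta-d}}_{\text{approximation}}+\underbrace{(T_I+\tau)/n}_{\text{complexity}}\Big).\tag{1}$$
Here $T_I$ is the estimation error of $\hat v_I$, and $V_I$ bounds the factor by which $\bar v_I$ underestimates the truth. Controlling $V_I$ requires a safety margin whose total mass depends on the model.

### 3.2 Model Selection Objectives

Let $g_1,\dots,g_M$ be densities on a common measure space, possibly fitted on separate data. We seek an estimator such that, for every $p$,
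$$R_\lambda(\hat p,p)\le C\min_kD_\mu(p\|g_k)+\varepsilon_n,\qquad\varepsilon_n\to0.\tag{2}$$
We also ask whether one estimator can attain the rate in Theorem 1 for every $\beta$.

**Interpretation.** Taking $\mu=\lambda$ in (2) gives the direct analogue of the KL guarantee. A larger $\mu\in(\lambda,\infty]$ weakens the goal, since the learner then competes only with candidates that cover $p$ in a stronger sense.

## 4 Negative Results for Model Selection

**Theorem 2.** *Let $\mu\in(1,\infty]$ and $\lambda>2-1/\mu$. For every $C>0$ there are $\varepsilon>0$ and two densities $g_1,g_2$ on $[0,1]$ with the following property. For every $n$ and every estimator, some density $p$ satisfies*
$$R_\lambda(\hat p,p)\ge C\min_{k\in\{1,2\}}D_\mu(p\|g_k)+\varepsilon .$$

Since $\lambda>2-1/\lambda$ for all $\lambda>1$, the direct analogue of the KL guarantee always fails. By monotonicity, judging the candidates in KL also fails for every $\lambda>1$.

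The construction explains the threshold. The confident candidate $g_1$ has a small height $s$ on some region, and the cautious candidate $g_2$ is uniform. In the first instance $p=g_1$, so the learner can afford only $O(s)$ mass on that region.

In the second instance, the mass there is gathered into many narrow spikes that occupy a fraction $\varphi$ of the region. The sample looks the same unless it hits some spike twice. The spikes contribute $s^\mu\varphi^{1-\mu}$ to the oracle's Rényi integral and $s\varphi^{1-\lambda}$ to the learner's. At $\varphi=s^{\mu/(\mu-1)}$ the first is bounded, while the second diverges as $s\to0$ exactly when $\lambda>2-1/\mu$.

For $\lambda>2$ the spikes can have vanishing height, which lets them fit inside a Hölder ball.

**Theorem 3.** *Let $\lambda>2$ and $a\in(0,1)$. Suppose an estimator has risk $O(n^{-a})$ uniformly over some ball $\mathcal H(\beta',L')$ with $L'\ge L_0(\beta',d)$. If*
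$$\frac{\beta}{\beta+d}<\frac{a}{2-a}\cdot\frac{\lambda-2}{\lambda-1}$$
*and $L\ge L_0(\beta,d)$, then $\sup_{p\in\mathcal H(\beta,L)}R_\lambda(\hat p,p)=\Omega(\log n)$.*

On the rougher ball, such an estimator is eventually worse than ignoring the data and returning the uniform density. Both theorems are proved in Appendix C.

## 5 Positive Results for the Remaining Orders

Assume now that $1<\lambda\le2-1/\mu$, and define $\gamma$ by
$$\frac1\gamma=\frac1{\lambda-1}-\frac1{\mu-1}.$$
The assumption says precisely that $\gamma\in(0,1]$. Applying Hölder's inequality to $p/q=(p/g)(g/q)$ gives, whenever $D_\mu(p\|g)<\infty$,
$$D_\lambda(p\|q)\le D_\mu(p\|g)+\frac1\gamma\log E_p(g/q)^\gamma .\tag{3}$$
The last term involves the mean of a known function, so the sample can be used to control it.

### 5.1 On the boundary

> **Algorithm 2: Uniform-Prior Mixture**
>
> For $w$ in the probability simplex, put $g_w=\sum_kw_kg_k$. Return
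> $$\hat p(x)=\frac{\int g_w(x)\prod_ig_w(X_i)\,dw}{\int\prod_ig_w(X_i)\,dw},$$
> or $g_1$ if the denominator is zero.

**Theorem 4.** *Let $\mu\in(1,\infty]$ and $\lambda=2-1/\mu$. For all $p,g_1,\dots,g_M$, Algorithm 2 satisfies*
$$R_\lambda(\hat p,p)\le\min_kD_\mu(p\|g_k)+\frac{M-1}{n+1}.$$
*Moreover, if $p\le Bg_k$, then*
$$\mathbb E\,\chi^2(p\|\hat p)\le8B\Big(\mathrm{KL}(p\|g_k)+\frac{M-1}{n+1}\Big).\tag{4}$$

The proof is in Appendix D. The algorithm does not depend on $\lambda$ or $\mu$.

### 5.2 Below the boundary

For $\gamma<1$ the dependence on $M$ improves, and the candidates can be charged unequally. Given penalties $b_1,\dots,b_M\ge1$, write
$$K_\gamma(b)=\sum_kb_k^{1-1/\gamma}.$$

> **Algorithm 3: Polynomially Weighted Mixture**
>
> 1. Set $c=(2-\gamma)/(1-\gamma)$ and $S_k=-cb_k$.
> 2. For $t=1,\dots,n$:
>    - Find $\nu>\max_kS_k$ such that the weights $w_k=(c/(\nu-S_k))^{1/\gamma}$ sum to one.
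>    - Set $q_t=\sum_kw_kg_k$ and $z_{t,k}=g_k(X_t)/q_t(X_t)$, with $0/0=1$.
>    - Add $z_{t,k}^\gamma-1$ to each $S_k$.
> 3. Return $\hat p=n^{-1}\sum_tq_t$.

**Theorem 5.** *Let $1<\lambda<2-1/\mu$. For all $p,g_1,\dots,g_M$, Algorithm 3 satisfies*
$$R_\lambda(\hat p,p)\le\min_k\Big\{D_\mu(p\|g_k)+\frac cn\Big(\frac{b_k-1}\gamma+\frac{K_\gamma(b)-1}{1-\gamma}\Big)\Big\}.$$

The choice $b_k=M^\gamma$ gives remainder $O(M^\gamma/n)$. For a prior $\pi$, the choice $b_k=\pi_k^{-\gamma}$ gives a remainder tending to $2\log(1/\pi_k)/n$ as $\gamma\to0$. This recovers the classical KL penalty within a factor of two.

Theorems 4 and 5 attain penalties of order $b_k/n$ whenever $K_\gamma(b)\lesssim\min_kb_k$. This condition is also necessary, even if the leading constant may exceed one.

**Theorem 6.** *Let $1<\lambda\le2-1/\mu$ and $C\ge1$. There is $C'=C'(\lambda,\mu,C)$ such that the following holds. For any $1\le b_1\le\dots\le b_M\le n$ there are densities $g_1,\dots,g_M$ on $[0,1]$ for which the guarantee*
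$$R_\lambda(\hat p,p)\le C\min_k\{D_\mu(p\|g_k)+b_k/n\}\quad\text{for all }p$$
*is possible only if $K_\gamma(b)\le C'b_1$.*

With equal penalties this forces $b_1\ge(M/C')^\gamma$. Hence the optimal remainder in (2), in the worst case over candidates, is $\Theta(M^\gamma/n)$ for all sufficiently large $M\le n^{1/\gamma}$. The proofs are in Appendices E and F.

### 5.3 Adapting to smoothness

Split the sample in half. On the first half, run Algorithm 1 for every $r\le\log n$, every power of two $J\le n$, and both $\tau\in\{1,\log n\}$. Add the uniform density to these $O(\log^2n)$ candidates, and run Algorithm 2 on the second half.

**Theorem 7.** *For every $\beta>0$ and every $L$, this estimator satisfies*
$$\sup_{p\in\mathcal H(\beta,L)}R_\lambda(\hat p,p)\lesssim\begin{cases}n^{-\beta/(\beta+d)},&1<\lambda<2,\\ (\log n/n)^{\beta/(\beta+d)},&\lambda=2.\end{cases}$$

The proof is in Appendix G. Together with Theorems 1 and 3, this shows that adaptation over the Hölder scale, up to logarithms, is possible if and only if $\lambda\le2$.

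## 6 Discussion

Model selection remains possible above KL loss, provided the candidates are judged in a sufficiently higher order. No such allowance helps beyond $\chi^2$. Minimax rates for a single class do not reveal this boundary, since they are the same on both sides of it.

Three questions remain. We do not know whether the logarithm at $\lambda=2$ in Theorem 7 is necessary. For $\lambda>2$, we rule out adaptation over the whole Hölder scale but do not determine which restricted ranges of $\beta$ permit it. Finally, our upper bounds hold in expectation, and the optimal dependence on a confidence level is open.

## A Basic Facts

**Lemma 1.** *For $\lambda>1$ and any measurable set $E$,*
$$Q(E)\le2P(E)+2D_\lambda(p\|q).\tag{5}$$
*If $P(E)>0$, then also*
$$e^{(\lambda-1)D_\lambda(p\|q)}\ge1+P(E)\Big[\Big(\frac{P(E)}{Q(E)}\Big)^{\lambda-1}-\lambda\Big].\tag{6}$$

*Proof.* The triangle inequality in $L^2(E)$ gives $\sqrt{Q(E)}\le\sqrt{P(E)}+H(p,q)$, which implies (5). By data processing, the left side of (6) is at least $P(E)^\lambda Q(E)^{1-\lambda}+(1-P(E))^\lambda$. Bernoulli's inequality finishes the proof. ∎

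We write $\mu'=\mu/(\mu-1)$, with $\mu'=1$ for $\mu=\infty$. We will use $\log(1+tx)\ge t\log(1+x)$ for $t\in[0,1]$ and $x\ge0$.

Let $U=[0,1/2]^d$, and fix a smooth density $p_0$ on $[0,1]^d$ that vanishes on $U$. Set
$$p_s=s+(1-s)p_0,\qquad s\in(0,1].$$
Each Hölder norm of $p_s$ is bounded uniformly in $s$.

We also use a scaling fact. If $w\le1$ and a function has derivatives of each order $i\ge0$ bounded by $C_ihw^{-i}$, then its $\beta$-Hölder norm is $O(hw^{-\beta})$.

## B Proof of Theorem 1

### B.1 Estimation on one cube

Fix a cube $I$. Its cone $\mathcal G$ has nonempty interior in the space of polynomials, whose dimension is $m=\binom{r+d}d$. Volumes in that space refer to Lebesgue measure on the coefficients.

**Lemma 2.** *Suppose the data on $I$ form a Poisson process with intensity $f$. Let $v_*\in\mathcal G$ satisfy $v_*>f$ and $\int_I(v_*-f)\le A$. Then $T=H^2(\hat v,v_*)$ satisfies $\mathbb Ee^{T/384}\le C_me^A$.*

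*Proof.* Put
$$h(v)=H^2(v,v_*),\qquad\Lambda(v)=\sum_i\log\frac{v}{v_*}(X_i)-\int(v-v_*).$$
Then $h$ is convex, $\Lambda$ is concave, and $\Lambda(\hat v)\ge0$.

For $\rho\ge0$, the Poisson formula gives
$$\mathbb E\prod_i\rho(X_i)=\exp\int f(\rho-1)\le\exp\Big(A+\int v_*(\rho-1)\Big).$$
Taking $\rho=(v/v_*)^{1/2}$ and $\rho=v_*/v$ yields
$$\mathbb Ee^{\Lambda(v)/2}\le e^{A-h(v)/2},\qquad\mathbb Ee^{-\Lambda(v)}\le\exp\Big(A+\int\frac{(v-v_*)^2}v\Big),\tag{7}$$
the second for $v>0$. For $v=(v_*+y)/2$ with $y\in\mathcal G$, the last integral equals $\int(y-v_*)^2/(2y+2v_*)$, which is at most $h(y)$.

Let $\mathcal B=\{y\in\mathcal G:h(y)\le1\}$, which has positive finite volume, and define
$$Y_1=\frac1{|\mathcal B|}\int_{\mathcal G}e^{\Lambda(v)/2+h(v)/4}dv,\qquad Y_2=\frac1{|\mathcal B|}\int_{\mathcal B}e^{-\Lambda((v_*+y)/2)}dy .$$
Convexity and $h(v_*)=0$ give $|\{h\le t\}|\le t^m|\mathcal B|$ for $t\ge1$. Hence (7) implies $\mathbb EY_1\le C_me^A$ and $\mathbb EY_2\le e^{A+1}$.

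To bound $Y_1$ from below, restrict its integral to $v=(\hat v+v_*+y)/3$ with $y\in\mathcal B$. Concavity gives $\Lambda(v)\ge\frac23\Lambda((v_*+y)/2)$.

Put $v_1=(\hat v+2v_*)/3$. Joint convexity gives $H^2(v,v_1)\le1/3$, and pointwise
$$|\sqrt{v_1}-\sqrt{v_*}|=\frac{|\hat v-v_*|}{3(\sqrt{v_1}+\sqrt{v_*})}\ge\frac16|\sqrt{\hat v}-\sqrt{v_*}| .$$
Thus $T/36\le2h(v)+2/3$, so $h(v)\ge T/72-1/3$.

The change of variables has Jacobian $3^{-m}$. Jensen's inequality for $x\mapsto x^{-1/3}$ now gives
$$Y_1\ge3^{-m}e^{T/288-1}\,Y_2^{-1/3}.$$
Therefore $e^{T/384}\le C_mY_1^{3/4}Y_2^{1/4}$. Take expectations and apply Hölder's inequality. ∎

**Lemma 3.** *In the same setting, put $V=(m+1)\max\{1,T/\tau\}$. The centroid satisfies $f\le V\bar v$ on $I$, and $H^2(f,\bar v)\le3(A+T+\tau)$.*

*Proof.* The set $\mathcal K=\{v\in\mathcal G:H^2(v,\hat v)\le\tau\}$ is a convex body. Fix $v\in\mathcal K$ and $x\in I$. For $t\in[0,1]$, the subset $tv+(1-t)\mathcal K$ has relative volume $(1-t)^m$, and its members are at least $tv(x)$ at $x$. Integrating this tail bound over $t$ gives $\bar v(x)\ge v(x)/(m+1)$.

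For $t=\min\{1,\tau/T\}$, convexity places $(1-t)\hat v+tv_*$ in $\mathcal K$. So $tv_*\le(m+1)\bar v$, which proves the first claim. The second follows from the triangle inequality, because $H^2(f,v_*)\le A$ and $\bar v\in\mathcal K$. ∎

### B.2 Upper bound

Extend the sample to an infinite sequence. Its first $N$ points form a Poisson process with intensity $f=np/2$. The event $N>n$ has exponentially small probability, and the loss on it is at most $\log L$, so it contributes negligibly.

On each cube, $p$ is within $O(J^{-\beta})$ of its Taylor polynomial. Raise that polynomial by a sufficient multiple of $J^{-\beta}$ and multiply by $n/2$. This gives $v_*$ as in Lemma 2, with $A\lesssim nJ^{-\beta-d}$.

Let $u=(2/n)\sum_I\bar v_I\mathbf 1_I$, $Z=\int u$ and $W=\int p^\lambda u^{1-\lambda}$. With $F(x)=x^\lambda-1-\lambda(x-1)$, define
$$\Delta_\lambda=\int uF(p/u)=W+(\lambda-1)Z-\lambda .$$
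The weighted AM–GM inequality gives $(WZ^{\lambda-1})^{1/\lambda}\le1+\Delta_\lambda/\lambda$. Hence $D_\lambda(p\|u/Z)\le\Delta_\lambda/(\lambda-1)$.

The ratio $F(x)/(\sqrt x-1)^2$ extends continuously to $[0,\infty)$ and grows like $x^{\lambda-1}$. Lemma 3 therefore gives
$$\Delta_\lambda\lesssim\frac1n\sum_IV_I^{\lambda-1}(A+T_I+\tau),\tag{8}$$
which proves (1). For the stated parameters $A=O(1)$, so each summand has bounded expectation by Lemma 2. The risk is $O(J^d/n)$, as claimed.

### B.3 Lower bound

This is Assouad's standard argument. Split $U$ into cubes of side $\ell\asymp n^{-1/(\beta+d)}$ with $\ell^{\beta+d}\le1/n$, and put $s=\ell^\beta$. Fix a smooth nonzero function supported inside the unit cube, with mean zero and magnitude at most $1/2$. Let $\eta_j$ be its copy on cube $j$, with the same amplitude.

For all signs $\sigma_j$, the density $p_s+s\sum_j\sigma_j\eta_j$ lies in $\mathcal H(\beta,L_0)$. Flipping one sign changes it only on that cube, by squared Hellinger distance of order $s\ell^d$.

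The two densities have $\chi^2$ divergence at most $2s\ell^d\le2/n$, so their sample laws have KL divergence at most $2$. By the Bretagnolle–Huber inequality [Tsy09], any test between them has total error probability at least $e^{-2}/2$. Averaging over the signs and summing over the cubes gives expected squared Hellinger loss $\gtrsim s$. Finally, $D_\lambda\ge H^2$. ∎

## C Proofs of Theorems 2 and 3

### C.1 Hidden spikes

Fix a smooth density $\kappa$ supported in $[-1/2,1/2]^d$, and write $\kappa_w=w^{-d}\kappa(\cdot/w)$. Let $s,\varphi\in(0,1]$.

Split $U_0=[1/8,3/8]^d$ into $N=\lceil(4+4ns)^{2/d}\rceil^d$ equal cubes of side $\ell$, and put $w=\varphi^{1/d}\ell$. Draw $\sigma_j$ uniformly from cube $j$, independently over $j$. Define
$$p^\sigma=p_s-s\,(\mathbf 1_{U_0}*\kappa_w)+s\ell^d\sum_{j=1}^N\kappa_w(\cdot-\sigma_j).$$

The first two terms together are nonnegative. Thus $p^\sigma$ is a mixture of a fixed component and $N$ equally weighted spikes of total mass $s_0=4^{-d}s$. It has the following properties.

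- Its average over $\sigma$ is $p_s$.
- Spike $j$ is supported in $E_j=\sigma_j+[-w/2,w/2]^d\subseteq U$. These sets have total volume at most $\varphi$.
- For every $x$, $\sum_j\Pr(x\in E_j)\le w^d/\ell^d=\varphi$.
- Each point lies in at most $3^d$ of the $E_j$. So the derivatives of $p^\sigma-p_s$ of order $i\ge0$ are bounded by $C_i(s/\varphi)w^{-i}$.

**Lemma 4.** *There are $\varphi_0,c_0>0$, depending only on $\lambda$ and $d$, such that if $\varphi\le\varphi_0$ and $R_\lambda(\hat p,p_s)\le s$, then*
$$\sup_\sigma R_\lambda(\hat p,p^\sigma)\ge c_0\log(1+s\varphi^{1-\lambda}).$$

*Proof.* Generate a sample $X$ from $p^\sigma$ by first drawing mixture labels, which are independent of $\sigma$. Form a second sample $X'$ by redrawing every observation whose spike label has already appeared, each time with a fresh copy of that spike's center. Then $X'$ is an i.i.d. sample from $p_s$. Let $\hat p'$ be the estimate from $X'$, using the same internal randomness.

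Let $E$ be the union of the $E_j$ whose labels never appear. Given the labels, their centers are independent of $X'$. Hence, by (5),
$$\mathbb E\hat P'(E)\le\varphi\,\mathbb E\hat P'(U)\le4\varphi s .$$

Since $N\ge16(1+ns)^2$, we have three bounds.

- Some spike label repeats with probability at most $(ns)^2/(2N)\le1/32$.
- More than $N/2$ spike labels appear with probability at most $2ns/N\le1/32$.
- $\hat P'(E)>16\varphi s$ with probability at most $1/4$.

With probability at least $1/2$, none of these events occurs. Then $\hat p=\hat p'$, $P^\sigma(E)\ge s_0/2$, and $P^\sigma(E)/\hat P(E)\ge4^{-d}/(32\varphi)$.

Choose $\varphi_0$ so that the $(\lambda-1)$th power of this last bound is at least $2\lambda$. Inequality (6) then gives $D_\lambda(p^\sigma\|\hat p)\gtrsim\log(1+s\varphi^{1-\lambda})$. Taking expectations bounds the average risk over $\sigma$, and hence the supremum. ∎

### C.2 Proof of Theorem 2

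Take $d=1$, $g_1=p_s$, $g_2\equiv1$ and $\varphi=s^{\mu'}$.

For finite $\mu$, the properties above give $\int(p^\sigma)^\mu\lesssim1+\varphi(s/\varphi)^\mu=2$. For $\mu=\infty$ they give $p^\sigma\lesssim1$. In both cases $D_\mu(p^\sigma\|g_2)\le C_\mu$, uniformly in $s$, $n$ and $\sigma$.

The assumption on $\lambda$ is equivalent to $\mu'(\lambda-1)>1$. Thus $s\varphi^{1-\lambda}\to\infty$ as $s\to0$. Fix $s$, independently of $n$, so small that $\varphi\le\varphi_0$ and
$$c_0\log(1+s\varphi^{1-\lambda})\ge C\,C_\mu+1 .$$
Set $\varepsilon=s$. If $R_\lambda(\hat p,g_1)>s$, take $p=g_1$. Otherwise Lemma 4 supplies the required $p^\sigma$. ∎

### C.3 Proof of Theorem 3

Every $p_s$ belongs to $\mathcal H(\beta',L')$. So for large $n$ we can choose $s=\Theta(n^{-a})$ with $R_\lambda(\hat p,p_s)\le s$.

Write $\theta=\beta/(\beta+d)$. Since $\ell^d=\Theta((ns)^{-2})$, we have
$$h:=(s\ell^d)^\theta=\Theta(n^{-(2-a)\theta}).$$
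Take $\varphi=s/h$, which tends to zero because $(2-a)\theta<a$. Then $w^d=s\ell^d/h=h^{d/\beta}$, so $s/\varphi=w^\beta$. The scaling fact in Appendix A places every $p^\sigma$ in $\mathcal H(\beta,L_0)$.

Finally,
$$s\varphi^{1-\lambda}=h^{\lambda-1}s^{2-\lambda}=\Theta\big(n^{a(\lambda-2)-(\lambda-1)(2-a)\theta}\big).$$
The exponent is positive by assumption, and Lemma 4 gives the result. ∎

## D Proof of Theorem 4

Fix $k$ with $P\ll G_k$, since otherwise there is nothing to prove for that $k$. We first show that
$$\mathbb E\,E_p[g_k/\hat p]\le\frac{n+M}{n+1}.\tag{9}$$

Draw one more observation. Let $\hat p_{-i}$ be the estimate from all $n+1$ points except the $i$th, and put $F(w)=\prod_{i\le n+1}g_w(X_i)$. Regard $F$ as a polynomial on $\mathbb R^M$. Almost surely it is nonzero, and
$$\sum_{i=1}^{n+1}\frac{g_k(X_i)}{\hat p_{-i}(X_i)}=\frac{\int\partial_kF(w)\,dw}{\int F(w)\,dw},$$
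where the integrals are over the simplex.

The polynomial $F$ is a nonnegative combination of monomials $w^\alpha$ of degree $n+1$. Dirichlet's formula gives $\int w^\alpha=\alpha!/(n+M)!$. It also gives $\int\partial_kw^\alpha=\alpha!/(n+M-1)!$ when $\alpha_k\ge1$, and this integral is zero when $\alpha_k=0$. So the ratio is at most $n+M$, and exchangeability yields (9).

The first claim follows from (3) with $\gamma=1$, from (9), and from $\log x\le x-1$.

For (4), write $u=p/\hat p$, $z=g_k/\hat p$ and $\psi(z)=z-1-\log z\ge0$. Then
$$\mathrm{KL}(p\|\hat p)+E_p\psi(z)=\mathrm{KL}(p\|g_k)+E_pz-1.\tag{10}$$
Split $\chi^2(p\|\hat p)=\int\hat p(u-1)^2$ into two parts.

- Where $u\le4B$, Taylor's theorem and $B\ge1$ give $(u-1)^2\le8B(u\log u-u+1)$. This part is at most $8B\,\mathrm{KL}(p\|\hat p)$.
- Where $u>4B$, we have $z\ge u/B>4$ and hence $z\le3\psi(z)$. So $\hat p(u-1)^2\le pu\le3Bp\,\psi(z)$.

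Thus $\chi^2(p\|\hat p)$ is at most $8B$ times the left side of (10). Take expectations and use (9). ∎

## E Proof of Theorem 5

For $y>0$, let $\Phi(y)=\frac\gamma{1-\gamma}\,y\,(c/y)^{1/\gamma}$, so that $\Phi'(y)=-(c/y)^{1/\gamma}$. Define the potential
$$\Psi(S)=\min_{\nu>\max_kS_k}\Big\{\nu+\sum_k\Phi(\nu-S_k)\Big\}.$$
The minimizer is the value of $\nu$ used by the algorithm.

**The potential does not increase.** Fix a round, and put $y_k=\nu-S_k$ and $z_k=z_{t,k}$. Since $\sum_kw_kz_k=1$, we have $z_k\in[0,1/w_k]$. Throughout this interval $z^\gamma\le y_k/c<y_k$. Hence
$$F_k(z)=\Phi(y_k+1-z^\gamma)$$
is well defined there, and $\nu$ remains feasible after the update.

Its derivative is $F_k'(z)=\gamma z^{\gamma-1}\big(c/(y_k+1-z^\gamma)\big)^{1/\gamma}$. For $z>0$,
$$z\,(\log F_k')'(z)=\frac{z^\gamma}{y_k+1-z^\gamma}-(1-\gamma)\le\frac1{c-1}-(1-\gamma)=0 .$$
So $F_k$ is concave on an interval containing $1$, and $F_k'(1)=\gamma w_k$. Keeping $\nu$ fixed, we find that the potential changes by at most
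$$\sum_k\big(F_k(z_k)-F_k(1)\big)\le\gamma\sum_kw_k(z_k-1)=0 .$$

**A bound for every sequence.** Taking $\nu=0$ bounds the initial potential by $c\gamma K_\gamma(b)/(1-\gamma)$. At every time,
$$\Psi(S)\ge S_k+\min_{y>0}\{y+\Phi(y)\}=S_k+\frac c{1-\gamma}.$$
Combining these bounds gives
$$\sum_{t=1}^n(z_{t,k}^\gamma-1)\le c\Big(b_k-1+\frac\gamma{1-\gamma}\big(K_\gamma(b)-1\big)\Big)=:\Gamma_k .$$

**Averaging.** Assume $D_\mu(p\|g_k)<\infty$. The map $q\mapsto q^{-\gamma}$ is convex, and $q_t$ is independent of $X_t$. Therefore
$$\mathbb E\,E_p(g_k/\hat p)^\gamma\le\frac1n\sum_t\mathbb Ez_{t,k}^\gamma\le1+\frac{\Gamma_k}n .$$
Apply (3) and $\log x\le x-1$. ∎

## F Proof of Theorem 6

Split $[0,1]$ into intervals $U_1,\dots,U_M$. Let $u_E$ denote the uniform density on $E$, and put $\delta=1/(2n)$ and $r_k=\delta b_k\le1/2$. The candidates are
$$g_1=u_{U_1},\qquad g_k=(1-r_k)g_1+r_ku_{U_k}\quad(k\ge2).$$

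Suppose $\hat p$ has the stated guarantee. Let $e_k=\mathbb E\hat P(U_k)$ when the sample comes from $g_1$. By (5),
$$\sum_{k\ge2}e_k\le2Cb_1/n.\tag{11}$$
We show that each $e_k$ must be large.

Fix $k\ge2$, and split $U_k$ into $N_k=\lfloor b_k^{\mu'}\rfloor\ge b_k^{\mu'}/2$ equal cells. Under $g_1$, some cell $I$ has $\mathbb E\hat P(I)\le e_k/N_k$. Consider
$$p=(1-\delta)g_1+\delta u_I .$$

**The oracle does well.** The ratio $p/g_k$ is at most $1/(1-r_k)$ on $U_1$ and at most $b_k^{\mu'-1}$ on $I$. For finite $\mu$, this gives $E_p(p/g_k)^{\mu-1}\le(1-r_k)^{1-\mu}+r_k$. It follows that $D_\mu(p\|g_k)\le(1+\mu')r_k$. The same bound is immediate for $\mu=\infty$. The guarantee therefore requires
$$R_\lambda(\hat p,p)\le C(3+\mu')r_k.\tag{12}$$

**A small $e_k$ violates (12).** Suppose $e_k\le\epsilon\delta b_k^{1-1/\gamma}$. Note that $\mu'-1+1/\gamma=1/(\lambda-1)$. By Markov's inequality, with probability at least $1/2$ under $g_1$,
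$$\frac{\delta}{\hat P(I)}\ge\frac{b_k^{1/(\lambda-1)}}{4\epsilon}.$$
Since $P^{\otimes n}\ge(1-\delta)^nG_1^{\otimes n}\ge\frac12G_1^{\otimes n}$, this event has probability at least $1/4$ under $p$.

Put $\Gamma=(4\epsilon)^{1-\lambda}-\lambda$, which is positive for small $\epsilon$. By (6) and $b_k\ge1$,
$$R_\lambda(\hat p,p)\ge\frac{\log(1+r_k\Gamma)}{4(\lambda-1)}\ge\frac{\log(1+\Gamma)}{4(\lambda-1)}\,r_k .$$
This contradicts (12) for a sufficiently small $\epsilon=\epsilon(\lambda,\mu,C)$.

Hence $e_k>\epsilon\delta b_k^{1-1/\gamma}$ for all $k\ge2$. Together with (11) and $b_1^{1-1/\gamma}\le1$, this gives $K_\gamma(b)\le(1+4C/\epsilon)b_1$. ∎

## G Proof of Theorem 7

Condition on the first half of the sample and its internal randomness, so that the candidates are fixed. Theorem 4 with $\mu=\infty$ and the uniform candidate bounds the conditional risk by a constant for every $\lambda\le2$. We may therefore assume that $n$ is large enough for the degree $r=\lceil\beta\rceil-1$ to be included. The aggregation remainder $O(\log^2n/n)$ is of lower order than the claimed rates.

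**Case $\lambda<2$.** Take the finite order $\mu=1/(2-\lambda)$. By Theorem 1 applied in order $\mu$, one fixed choice of parameters gives a candidate $g$ with $\mathbb ED_\mu(p\|g)\lesssim n^{-\beta/(\beta+d)}$. The first claim of Theorem 4 completes this case.

**Case $\lambda=2$.** Take the candidate $g=u/Z$ with $J\asymp(n/\log n)^{1/(\beta+d)}$ and $\tau=\log n$, in the notation of Appendix B.2. Now $A\lesssim\log n$.

By Lemma 2 and a union bound over $O(n)$ cubes, with probability $1-O(1/n)$ the Poisson draw does not exceed the available sample and $\max_IT_I\lesssim\log n$. On this event every $V_I$ is $O(1)$, and (8) gives
$$\mathrm{KL}(p\|g)\le D_2(p\|g)\le\Delta_2\lesssim\frac{J^d\log n}n\asymp\Big(\frac{\log n}n\Big)^{\beta/(\beta+d)} .$$
Also $Z\le2+\Delta_2=O(1)$, so Lemma 3 gives $p\le Bg$ with $B=O(1)$. Inequality (4) and $D_2\le\chi^2$ yield the claimed rate on this event. Its complement contributes $O(1/n)$. ∎
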